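# The Price of a Convex Loss Landscape, With or Without Parameter Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, removing parameter symmetries makes the loss landscape of a neural network look more convex. We determine how far any change of architecture can go in this direction, with no assumption on how outputs depend on parameters. First, every architecture of subexponential size that can express two-layer ReLU networks has one fixed parameter vector that is a weighted average of zero-loss minima, for almost all training inputs and every labeling of them. Second, we find the smallest possible loss barrier. If an architecture with $p$ parameters expresses a class of standard MLPs with $P$ parameters, its barrier on a random training set is at least of order $1/\log(p/P)$. We construct a symmetry-free architecture that attains this rate. Over a wide range of sizes the bounds match in the leading constant, and the optimal barrier is $(1+o(1))/\log_2(p/P)$. For the test loss under a known input distribution, we obtain the rate $\sqrt{P/p}$ up to logarithmic factors.

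## 1 Introduction

Averaging the weights of two good neural networks often gives a bad one. A common explanation is parameter symmetry: the networks may store the same features in different neurons, so that averaging mixes unrelated features [1, 7].

Lim et al. [14] tested this explanation by changing the architecture. Their $\mathbf W$-Asymmetric networks freeze some weights at random values, and their $\sigma$-Asymmetric networks use an activation that mixes neurons. Both have lower interpolation barriers than standard networks, and the first remains a universal approximator.

Their work suggests a design problem. Suppose that we may replace a standard network by any architecture at all, provided that it can still compute the same functions. Can we remove the barriers? If not, how small can we make them, and at what cost? We prove three results.

1. **Barriers cannot be removed at subexponential size.** On almost every training set, a weighted average of exact global minima equals a parameter vector that was fixed before the data were drawn. This holds for all labelings at once, and for any input distribution without heavy atoms (Theorem 1).
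2. **The optimal barrier is inverse logarithmic in the overparameterization.** Reducing the training barrier to $\varepsilon$ takes $2^{\Theta(1/\varepsilon)}$ times as many parameters as the standard network. In a wide range, the factor is $2^{(1+o(1))/\varepsilon}$ (Theorem 4). For the test loss it is about $1/\varepsilon^2$ (Theorem 5).
3. **Symmetries have no effect on these rates.** The lower bounds hold with or without symmetries, and the matching architectures have none (Theorem 3).

In particular, a method of removing symmetries that changes the parameter count by a constant factor, and preserves expressivity, leaves a barrier of constant height. When networks of this kind are trained and then merge well, the explanation must involve which solutions training selects.

## 2 Background and Definitions

Inputs lie in $\mathcal X=\{0,1\}^d$. An *architecture with $p$ parameters* is a convex set $\Theta\subseteq\mathbb R^p$ and a map $\theta\mapsto f_\theta$, where $f_\theta:\mathcal X\to[-1,1]$. The map need not be continuous. Masks, fixed weights, activations and output clipping are all part of it.

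The architecture is *symmetry-free* if $\theta\mapsto f_\theta$ is injective. It *expresses* a class $\mathcal F$ if each $g\in\mathcal F$ equals $f_{\theta(g)}$ for some $\theta(g)\in\Theta$.

For a distribution $D$ on $\mathcal X\times\{\pm1\}$, such as a training set, we use the hinge loss
$$L_D(\theta)=\mathbb E_{(x,y)\sim D}[1-yf_\theta(x)]\in[0,2].$$
A perfect classifier has loss $0$, and chance level is $1$. If $-D$ denotes $D$ with all labels flipped, then $L_D+L_{-D}=2$. The *barrier* of the architecture on $D$ is the largest interpolation barrier [7] in its landscape:
$$B_D=\sup_{\theta_0,\theta_1\in\Theta,\ \alpha\in[0,1]}\Big[L_D\big((1-\alpha)\theta_0+\alpha\theta_1\big)-(1-\alpha)L_D(\theta_0)-\alpha L_D(\theta_1)\Big].$$
Thus $B_D=0$ exactly when the loss is convex.

A convex combination of $k$ parameter vectors can be formed in $\lceil\log_2k\rceil$ rounds of pairwise interpolation. Each round raises the weighted mean loss by at most $B_D$, so
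$$L_D\Big(\sum_{j=1}^k\lambda_j\theta_j\Big)\le\sum_{j=1}^k\lambda_jL_D(\theta_j)+B_D\lceil\log_2k\rceil.\tag{1}$$
Lim et al. measure barriers at $\alpha=\frac12$ only. For that barrier, (1) holds with $2+\log_2k$ in place of $\lceil\log_2k\rceil$ [6, Theorem 2.3], so Theorems 4 and 5 hold for it too.

Our reference class $\mathcal F_{\rm MLP}$ consists of the ReLU MLPs with four hidden layers of width $n$, integer weights in $[-4,4]$, integer biases in $[-n,n]$, and output clipped to $[-1,1]$. We assume $4d\le n\le d^a$ for a constant $a>1$, and take $d$ large. The number $P$ of weights and biases then satisfies
$$3n^2\le P\le4n^2,\qquad \ln|\mathcal F_{\rm MLP}|\le3P.$$
Our lower bounds pass to any larger class, such as MLPs with real weights. The upper bounds in Theorems 4 and 5 hold for any class of $2^{O(P)}$ functions. Unless stated otherwise, limits are taken as $d\to\infty$.

## 3 Related Work

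**Linear mode connectivity and model merging.** Interpolation barriers were studied by Frankle et al. [10], and averages of many networks by Wortsman et al. [20]. Barriers often shrink after neurons are aligned [1, 7], which can be proved for certain wide networks [8]. Cao et al. [3] bound the error of merging models from different tasks in terms of the distance between their hidden states. These works take the architecture as given, whereas we optimize over it.

**Removing parameter symmetries.** Lim et al. [14] and Ziyin et al. [21] break symmetries with fixed random quantities. Bürgin et al. [2] show that layers of this type can retain many approximately equivalent solutions, and give conditions under which they merge without alignment. Their obstruction is a symmetry that survives on the data, which a better design might remove. Ours applies to every design.

**Convex representations of learning problems.** The closest earlier result is due to Chornomaz, Moran and Waknine [4]. They show that a finite class with an exact reduction to convex optimization in $\mathbb R^p$ has sign-rank at most $p+1$. Forster [9] showed that parities have exponential sign-rank. This line of argument, combined with (1), gives a barrier of order $1/\log p$ on some adversarially chosen data. Theorem 1 instead covers typical training sets and all of their labelings, with one common point. Sign-rank does not give the dependence on $p/P$, which needs a separate argument.

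**Approximately convex functions.** An approximately convex function on a convex subset of $\mathbb R^p$ is close to a convex one [12], with a loss of order $\log p$ that cannot be improved [6]. Our construction uses the fact that entropy is nearly affine, as in Ribe's example [16]. We combine it with random projections, as in the work of Kashin and of Garnaev and Gluskin [11].

## 4 Barriers in Arbitrary Architectures

We give two lower bounds and then a construction. All proofs are in Appendix A.

### 4.1 Averages of Global Minima

**Theorem 1.** *Let $\mu$ be a distribution on $\mathcal X$ that gives each point probability at most $\rho$. Suppose that an architecture with $p$ parameters expresses every $\pm1$-valued two-layer ReLU network of width $Nd(d+1)$. Then there is $\bar\theta\in\Theta$ with the following property. With probability at least*
$$1-17(p+1)\sqrt{N^3d\rho}$$
*over independent inputs $x_1,\dots,x_N\sim\mu$, for every labeling $y\in\{\pm1\}^N$, the vector $\bar\theta$ is a convex combination of at most $p+1$ parameter vectors with zero training loss.*

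The inputs need only $O(\log(pNd))$ bits of min-entropy. For uniform inputs and $N$ polynomial in $d$, the theorem covers all $p\le2^{0.49d}$. Lim et al. prove universality by reproducing two-layer MLPs exactly inside $\mathbf W$-Asymmetric networks of proportional width. Those networks therefore satisfy the hypothesis, once a constant input supplies the biases.

The vector $\bar\theta$ fits at most one labeling. Hence the set of global minima is nonconvex for every other labeling. Barriers also occur between pairs of networks with small loss.

**Corollary 1.** *On the event in Theorem 1, for every labeling $y$, the following holds for $y$ or for $-y$. For each $\delta\in(0,1]$, there are two parameter vectors with training loss below $\delta$, and a point between them whose loss exceeds both of theirs by at least $\delta/\lceil\log_2(p+1)\rceil$.*

### 4.2 Averages of Few Networks

Theorem 1 may use $p+1$ networks. If we allow a small training loss, about $p/P$ networks suffice.

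**Theorem 2.** *Fix $\beta\in(0,\frac13)$. Let $k\le d^{1-3\beta}$, $\eta\in(0,1)$ and $N=o(P)$. For every architecture with $p$ parameters that expresses $\mathcal F_{\rm MLP}$, there is $\bar\theta\in\Theta$ with the following property. Let $D$ consist of $N$ independent samples from any distribution with uniform inputs. Then there are $\theta_1,\dots,\theta_k,\theta'\in\Theta$, depending on $D$, such that*
$$\bar\theta=\frac{1-\eta}{k}\sum_{j=1}^k\theta_j+\eta\,\theta',\qquad \mathbb E\Big[\frac1k\sum_{j=1}^kL_D(\theta_j)\Big]\le\frac{512\,p\log_2(1/\eta)}{\beta kP}+o(1).$$
*The $o(1)$ term depends only on $d$, $a$, $\beta$ and $N/P$.*

Again $\bar\theta$ is independent of the task. So an architecture in which any $k+1$ networks can be safely averaged needs $\Omega(kP)$ parameters. Up to a constant, this is the cost of storing an ensemble of $k$ standard networks.

### 4.3 An Optimal Symmetry-Free Architecture

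Exact symmetries can be removed by an arbitrarily small perturbation.

**Proposition 1.** *Let $2p<2^d$ and $\delta>0$. Suppose that $\Theta\subset\mathbb R^p$ is a polytope, and that $\theta\mapsto f_\theta$ is Lipschitz and expresses a finite class $\mathcal F$. Then there is a Lipschitz, symmetry-free architecture $\tilde f$ on $\Theta$ that expresses $\mathcal F$ and satisfies $\|\tilde f_\theta-f_\theta\|_\infty\le\delta$ for all $\theta$.*

Lowering the barrier takes more. We treat $\theta$ as a random projection of a probability vector $\pi$ over $\mathcal F$, so that averaging parameters averages these vectors. The projection determines the large entries of $\pi$ approximately, but loses the small ones. We therefore output $\sum_g\varphi(\pi_g)g$, where $\varphi$ suppresses small entries gradually, on a logarithmic scale. Below, $H(\lambda)$ is the entropy of $\lambda$ in bits.

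**Theorem 3.** *Let $\mathcal F$ be any class of $M\ge2$ functions $\mathcal X\to[-1,1]$. Let $2p<2^d$ and $R=p/\ln M$. There is a Lipschitz, symmetry-free architecture with $p$ parameters that expresses $\mathcal F$ and satisfies*
$$\Big\|f_{\sum_j\lambda_j\theta_j}-\sum_j\lambda_jf_{\theta_j}\Big\|_\infty\le(1+o(1))\,\frac{H(\lambda)+o(1)}{\log_2R}$$
*for all convex combinations in $\Theta$, as $R\to\infty$. The $o(1)$ terms depend only on $R$.*

For two networks, $H(\lambda)\le1$. The barrier is thus at most $(1+o(1))/\log_2R$ on every dataset, for every loss that is convex and 1-Lipschitz in the output.

We do not know how to evaluate this architecture efficiently. A larger variant, which we do not claim is symmetry-free, has a fast forward pass.

**Proposition 2.** *For each integer $\tau\ge3$, there is an architecture with $O(P^3\tau^4)$ parameters that expresses $\mathcal F_{\rm MLP}$ and can be evaluated with $\mathrm{poly}(P,\tau)$ arithmetic operations, comparisons and logarithms. Its barrier on every dataset is at most $(1+o(1))/\log_2\tau$ as $\tau\to\infty$.*

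## 5 Optimal Barriers

### 5.1 Training Loss

**Setup.** Fix any task with uniform inputs. Draw a training set $D$ of $1\le N=o(P)$ samples, and flip all of its labels with probability $\frac12$. The flip prevents an architecture from having the answer built in. Let $B_{\rm train}(p)$ be the infimum of $\mathbb E[B_D]$ over all architectures with $p$ parameters that express $\mathcal F_{\rm MLP}$.

**Results.** The bounds of Section 4 match.

**Theorem 4.** *For $2P\le p\le2^{d/3}$,*
$$B_{\rm train}(p)\asymp\frac1{\log(p/P)},$$
*with constants depending only on $a$. Suppose further that $p/P\to\infty$, and that either $p/P\le d^{1-c}$ for a constant $c>0$, or $p/P$ grows faster than every power of $d$. Then*
$$B_{\rm train}(p)=\frac{1+o(1)}{\log_2(p/P)}.$$
*Both statements remain true if the infimum is restricted to symmetry-free architectures.*

### 5.2 Test Loss

**Setup.** An architecture can be adapted to a known input distribution, although it cannot anticipate a sample from it. Let $B_{\rm test}(p)$ be the infimum, over the same architectures, of $\sup_DB_D$. Here $D$ ranges over all distributions with uniform inputs.

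**Results.** The cost of a small barrier is now polynomial.

**Theorem 5.** *Fix $c\in(0,1)$ and let $2\le p/P\le d^{1-c}$. There are constants $c_1,c_2>0$, depending only on $c$, such that for large $d$,*
$$\frac{c_1\sqrt{P/p}}{\log^{3/2}(p/P)}\le B_{\rm test}(p)\le c_2\sqrt{P/p}.$$
*The upper bound is attained by a symmetry-free architecture.*

## 6 Discussion

These results separate two sources of nonconvexity. Symmetries create particular barriers, such as those between a network and its permuted copies, and a change of architecture can remove these. Other barriers are forced by expressivity. A space of moderate dimension cannot hold so many functions without very different mixtures of them having the same average parameters.

Two questions remain. Our bounds on $B_{\rm train}$ differ by a constant factor when $d^{1-o(1)}\le p/P\le d^{O(1)}$, and we do not know whether the leading constant is still $1$ there. It is also open whether an architecture with near-optimal barriers can be trained efficiently on practical tasks.

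## Appendix A: Proofs of Theoretical Results

### A.1 Networks Built from Tables

Partition $\mathcal X$ into $m$ cells, and let $c(x)$ be the cell containing $x$. We use two families of functions, each indexed by a table $S$ with one entry per cell.

- A *parity network* has $S\in(\{0,1\}^d)^m$ and computes $g_S(x)=(-1)^{\langle S_{c(x)},x\rangle}$.
- Let $K=2^s$ be the power of two in $(d/4,d/2]$, and let $z_1,\dots,z_K$ be the last $K$ bits of $x$. A *pointer network* has $S\in[K]^m$ and computes $g_S(x)=2z_{S_{c(x)}}-1$.

Put $\alpha_0=1$, $\alpha_1=-3$, and $\alpha_i=4(-1)^i$ for $i\ge2$. Taking second differences shows that, for integers $0\le j\le d$,
$$(-1)^j=\sum_{i=0}^d\alpha_i\,\mathrm{ReLU}(j-i+1).\tag{2}$$
We write $\mathrm{ham}$ for Hamming distance. The distance to a fixed string is an affine function of the bits, with coefficients $\pm1$.

**Lemma 1.** *Let $w=d$ for parity networks and $w=s$ for pointer networks. There is a power of two $m$ with $P/(256w)\le m\le P$ such that $\mathcal F_{\rm MLP}$ contains all networks of that family whose cells are given by the first $\log_2m$ bits of $x$.*

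*Proof.* Let $u$ and $v$ be the largest powers of two with $u\le n/4$ and $v\le n/(4w)$. Put $m=uv$. Then $P\ge m>n^2/(64w)\ge P/(256w)$. For large $d$ we have $\log_2m\le d/2$, so the bits that determine the cell are disjoint from $z$. Write the cell as a pair $(c_1,c_2)\in[u]\times[v]$, and write table entries as $w$-bit strings.

The first layer copies $x$ and computes the indicators
$$e_i=\mathrm{ReLU}(1-\mathrm{ham}(c_1,i)),\qquad e'_j=\mathrm{ReLU}(1-\mathrm{ham}(c_2,j)).$$
The second layer copies $x$ and computes, for $j\in[v]$ and $\ell\in[w]$,
$$t_{j\ell}=\mathrm{ReLU}\Big(\sum_i(S_{(i,j)})_\ell\,e_i+e'_j-1\Big).$$
Bit $\ell$ of $S_{c(x)}$ is $\sum_jt_{j\ell}$.

For a parity network, the third layer computes $\mathrm{ReLU}((S_{c(x)})_\ell+x_\ell-1)$ for each $\ell$. These units sum to $\langle S_{c(x)},x\rangle$, and the fourth layer and output apply (2).

For a pointer network, the third layer computes $\mathrm{ReLU}(z_i-\mathrm{ham}(S_{c(x)},i))$ for each $i\in[K]$. The fourth layer copies these units, and the output is twice their sum minus one.

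All widths, weights and biases are within the allowed ranges. ∎

### A.2 Averages of Global Minima (Theorem 1)

We use Forster's theorem [9, Theorem 4.1]. Suppose that a finite set of at least $q$ vectors in $\mathbb R^q$ has every $q$ of its members linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $u=Av/\|Av\|$ satisfy $\mathbb E[uu^\top]=I/q$, where $v$ is uniform on the set.

**Lemma 2.** *Let $\mu$ give each point probability at most $\rho$, and each of $m$ cells probability at most $\gamma$. Assign any vector $\theta(S)\in\mathbb R^p$ to each parity table $S$. There is $\bar\theta\in\mathrm{conv}\{\theta(S)\}$ such that, with probability at least $1-6(p+1)Ne^{N\gamma}\sqrt{m\rho}$ over independent $x_1,\dots,x_N\sim\mu$,*
$$\bar\theta\in\mathrm{conv}\{\theta(S):g_S(x_i)=y_i\text{ for all }i\}\quad\text{for every }y\in\{\pm1\}^N.$$

*Proof.* We may assume that the probability bound is positive. Since $\rho\ge2^{-d}$, there are then at least $p+1$ tables. Put $v_S=(\theta(S),1)$, and assume for now that any $p+1$ of these vectors are linearly independent.

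*Choice of $\bar\theta$.* Forster's theorem gives unit vectors $u_S=Av_S/\|Av_S\|$ with $\mathbb E_S[u_Su_S^\top]=I/(p+1)$, where $S$ is uniform. Let $\bar u=\mathbb E_S[u_S]$. The vector $A^{-1}\bar u$ is a positive combination of the $v_S$. It is therefore a positive multiple of $(\bar\theta,1)$ for some $\bar\theta\in\mathrm{conv}\{\theta(S)\}$.

*Fitting the data barely changes the first two moments.* Let $\psi(S)=(u_S,u_Su_S^\top)$, which has Euclidean norm $\sqrt2$. Identify tables with $\mathbb F_2^{md}$, and put $\hat\psi(\xi)=\mathbb E_S[(-1)^{\langle S,\xi\rangle}\psi(S)]$. Parseval's identity gives $\sum_\xi\|\hat\psi(\xi)\|^2=2$.

Let $\xi(x)\in\mathbb F_2^{md}$ equal $x$ in block $c(x)$ and zero elsewhere, so that $g_S(x)=(-1)^{\langle S,\xi(x)\rangle}$. For $J\subseteq[N]$, put $\xi_J=\sum_{i\in J}\xi(x_i)$. The weight
$$W_y(S)=\prod_{i=1}^N(1+y_ig_S(x_i))$$
is nonnegative, and vanishes unless $g_S$ fits the labels $y$. Expanding the product gives, for every $y$,
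$$\big\|\mathbb E_S[W_y\psi]-\mathbb E_S[\psi]\big\|\le\mathcal E:=\sum_{J\ne\emptyset}\|\hat\psi(\xi_J)\|.\tag{3}$$

Condition on the cell of each input, and let $t_c$ be the number of inputs in cell $c$. The inputs remain independent. One in cell $c$ takes each value with probability at most $\rho_c=\rho/\mu(c)$, where we ignore cells of probability zero. So $\xi_J$ takes each value with probability at most $\prod\rho_c$, the product being over the cells that $J$ meets. By Cauchy–Schwarz and Parseval, the conditional mean of $\|\hat\psi(\xi_J)\|$ is at most $\sqrt2\prod\sqrt{\rho_c}$. Summing over $J$ gives
$$\mathbb E[\mathcal E\mid\text{cells}]\le\sqrt2\Big(\prod_c\big(1+(2^{t_c}-1)\sqrt{\rho_c}\big)-1\Big)\le\sqrt2\,(e^\Lambda-1),$$
where $\Lambda=\sum_c(2^{t_c}-1)\sqrt{\rho_c}$.

It follows that the conditional probability of $\mathcal E\ge\frac1{2(p+1)}$ is at most $6(p+1)\Lambda$. For $\Lambda\le1$, this is Markov's inequality with $e^\Lambda-1\le2\Lambda$. For $\Lambda>1$, it is trivial. Moreover,
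$$\mathbb E[2^{t_c}-1]=(1+\mu(c))^N-1\le N\mu(c)e^{N\gamma},$$
so $\mathbb E\Lambda\le Ne^{N\gamma}\sqrt\rho\sum_c\sqrt{\mu(c)}\le Ne^{N\gamma}\sqrt{m\rho}$. Hence $\mathcal E<\frac1{2(p+1)}$ with the stated probability.

*Correcting the mean exactly.* On this event, fix $y$ and put
$$\bar u_y=\mathbb E_S[W_yu_S],\qquad\Sigma_y=\mathbb E_S[W_yu_Su_S^\top].$$
By (3), $\Sigma_y\succeq\frac{I}{2(p+1)}$, and the vector $b=\Sigma_y^{-1}(\bar u-\bar u_y)$ has norm less than $1$. Therefore
$$\mathbb E_S\big[W_y(S)\,(1+\langle u_S,b\rangle)\,u_S\big]=\bar u_y+\Sigma_yb=\bar u$$
writes $\bar u$ as a nonnegative combination of those $u_S$ for which $g_S$ fits $y$. Applying $A^{-1}$ and dividing by the last coordinate gives the required convex combination.

*Removing the independence assumption.* Approximate the assignment by a sequence of assignments that satisfy it. There are finitely many input tuples, so along a subsequence the set of good tuples is constant and the points $\bar\theta$ converge. The conclusion passes to the limit by compactness of the simplex of weights. ∎

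*Proof of Theorem 1.* We may assume $\rho\le1/N$, since otherwise the probability bound is negative. Start with the empty prefix, and split a prefix on its next bit whenever its probability exceeds $1/N$. At most $N-1$ prefixes of each length are split. This gives $m\le(N-1)d+1\le Nd$ cells, each of probability at most $1/N$.

Let $h_c(x)$ count the disagreements between $x$ and the prefix of cell $c$. By (2),
$$g_S(x)=\sum_c\sum_{i=0}^d\alpha_i\,\mathrm{ReLU}\big(\langle S_c,x\rangle-i+1-(d+1)h_c(x)\big),$$
because all terms with $c\ne c(x)$ vanish. This is a two-layer network of width at most $Nd(d+1)$. Apply Lemma 2 with $\theta(S)=\theta(g_S)$ and $\gamma=1/N$, noting that $6e<17$. Carathéodory's theorem reduces each combination to $p+1$ terms. ∎

*Proof of Corollary 1.* For $y$ or $-y$, the loss of $\bar\theta$ is at least $1$. Form $\bar\theta$ from zero-loss vectors in $h=\lceil\log_2(p+1)\rceil$ rounds, and let $M_i$ be the largest loss after round $i$. Let $i_*$ be the first round with $M_{i_*}\ge\delta$. Since $M_0=0$, some $i\le i_*$ has $M_i-M_{i-1}\ge\delta/h$, and $M_{i-1}<\delta$. Take the interpolation that attains $M_i$. ∎

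### A.3 Averages of Few Networks (Theorem 2)

We use the pointer networks of Lemma 1, so $ms\ge P/256$. An *array* is a tuple $(S^1,\dots,S^k)\in[K]^{k\times m}$ of $k$ tables.

**Lemma 3.** *There are $\bar\theta\in\Theta$ and a set $T$, containing at least a fraction $\eta^p$ of all arrays, such that each array in $T$ satisfies*
$$\bar\theta=\frac{1-\eta}k\sum_{j=1}^k\theta(g_{S^j})+\eta\,\theta'\quad\text{for some }\theta'\in\Theta.$$

*Proof.* Let $Q\subseteq\Theta$ be the convex hull of the vectors $\theta(g_S)$. For each array, the set $\frac{1-\eta}k\sum_j\theta(g_{S^j})+\eta Q$ lies in $Q$. It occupies a fraction $\eta^{\dim Q}\ge\eta^p$ of the volume of $Q$ in its affine hull. By averaging, some point of $Q$ lies in at least a fraction $\eta^p$ of these sets. ∎

We now build an array in $T$ one entry at a time, finishing each cell before starting the next. The argument uses a potential of the kind introduced by Raz and McKenzie [15]. Let $T_i$ be the set of arrays in $T$ that agree with the first $i$ choices.

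- The next entry is *forced* if some value occurs there in at least a fraction $K^{\beta-1}$ of $T_i$. We then choose the first such value.
- Otherwise the entry is *free*. We may choose any *admissible* value, meaning one that occurs in at least a fraction $1/(2K)$ of $T_i$.

**Lemma 4.** *Each free entry has at least $K^{1-\beta}/2$ admissible values. However these are chosen, the completed array lies in $T$, and the fraction of forced entries is at most*
$$\frac{256\,p\log_2(1/\eta)}{\beta kP}+\frac1{\beta s}.\tag{4}$$

*Proof.* At a free entry, the admissible values account for at least half of $T_i$, and each accounts for less than a fraction $K^{\beta-1}$. This proves the first claim. Every $T_i$ is nonempty, so the completed array lies in $T$.

The potential $\log_2(K^{km-i}/|T_i|)$ is nonnegative and starts at no more than $p\log_2(1/\eta)$. A forced entry lowers it by at least $\beta s$, and a free entry raises it by at most $1$. So there are at most $(p\log_2(1/\eta)+km)/(\beta s)$ forced entries. Divide by $km$. ∎

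*Proof of Theorem 2.* Take $\bar\theta$ and $T$ from Lemma 3. Neither depends on the task. Put
$$t=\lfloor\beta\log_2d\rfloor,\qquad J=\lfloor K^{1-\beta}/(2k)\rfloor.$$
For large $d$ we have $J\ge d^{2\beta}/9$. Independently for each cell, draw a *pool* of $t$ labeled samples from the task conditioned on that cell.

*Fitting the pools.* At a free entry, inspect the first $J$ admissible values that have not yet been inspected in the current cell. There are enough of them by Lemma 4. Choose a value $i$ among them such that $2z_i-1$ equals the label on all $t$ samples in the pool. If there is none, declare a failure and choose any admissible value.

To bound the probability of failure in a cell, condition on all earlier pools. The bits $z$ in the current pool form a uniform $t\times K$ matrix. Suppose first that we run the procedure with a fixed target vector in $\{\pm1\}^t$ in place of the labels. Given the past, newly inspected columns are independent and uniform. Hence this run fails with probability at most $k(1-2^{-t})^J$. The actual run coincides with one of these $2^t$ runs. The total failure probability is therefore at most
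$$mk2^t(1-2^{-t})^J\le Pd^2\exp(-d^\beta/9)=o(1).$$

*Drawing the training set.* Draw $N$ independent uniform cells, independently of the pools. For each, take the next unused sample from its pool, or a fresh conditional sample if the pool is exhausted. The result has the distribution of $D$. By Markov's inequality, a given sample finds its pool exhausted with probability at most
$$\frac N{mt}\le\frac{256\,sN}{tP}=o(1).$$

Suppose that no failure occurs. Then $g_{S^j}$ is correct on a pool sample from cell $c$ whenever entry $(j,c)$ is free. The cell of each training sample is uniform and independent of the pools, which determine the set of forced entries. So the expected training error, averaged over $j$, is at most (4) plus $o(1)$. The loss is twice the error.

Finally, replace this array by one in $T$ with the least mean loss on $D$. This makes the choice depend on $D$ alone, and cannot increase the loss. ∎

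### A.4 The Constructions (Propositions 1 and 2, Theorem 3)

*Proof of Proposition 1.* We use a dimension count, as in Whitney-type embedding theorems [17]. Let $V=\{\theta(g):g\in\mathcal F\}$ and $\epsilon(\theta)=\min\{\mathrm{dist}(\theta,V),\delta/2,1\}$. Identify functions with vectors in $\mathbb R^{2^d}$, and set
$$e(\theta)=\epsilon(\theta)\,(\theta,1),\qquad\tilde f_\theta=(1-\epsilon(\theta))f_\theta+\Gamma e(\theta).$$
Here $\Gamma$ is a $2^d\times(p+1)$ matrix, small enough that $\|\Gamma(\theta,1)\|_\infty\le1$ on $\Theta$. Then $\tilde f$ is Lipschitz, takes values in $[-1,1]$, agrees with $f$ on $V$, and is within $\delta$ of $f$.

Suppose that $\tilde f_\theta=\tilde f_{\theta'}$ with $\theta\ne\theta'$. The points are not both in $V$, so $e(\theta)$ and $e(\theta')$ differ in some coordinate $i$. We can then solve the equation for column $i$ of $\Gamma$. With the other columns fixed, the solution is a locally Lipschitz function of $(\theta,\theta')$ on the set where $e_i(\theta)\ne e_i(\theta')$. Its image in $\mathbb R^{2^d}$ has measure zero, because $2p<2^d$. By Fubini's theorem and a union over $i$, almost every small $\Gamma$ makes $\tilde f$ injective. ∎

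**Lemma 5.** *Let $(v_g)$ be $M\ge2$ distinct vectors of norm at most $1$ in a Euclidean space. There are distinct points $\theta(g)\in\mathbb R^p$, with convex hull $\Theta$, and a Lipschitz map $\pi$ from $\Theta$ to probability vectors such that $\pi(\theta(g))$ is the point mass at $g$. Moreover, for every convex combination $\theta=\sum_j\lambda_j\theta_j$, the vector $\nu=\sum_j\lambda_j\pi(\theta_j)$ satisfies*
$$\Big\|\sum_g(\pi_g(\theta)-\nu_g)v_g\Big\|\le C\sqrt{\ln M/p},$$
*where $C$ is an absolute constant.*

*Proof.* The $M^*$ bound [19, Theorem 9.4.2] states that, for a bounded set $U$ and a standard Gaussian matrix $A$ with $p$ rows,
$$\mathbb E\,\mathrm{diam}(U\cap\ker A)\le\frac{C'}{\sqrt p}\,\mathbb E\sup_{u\in U}\langle G,u\rangle,$$
where $G$ is a standard Gaussian vector. Take $U=\mathrm{conv}\{v_g\}-\mathrm{conv}\{v_g\}$. It contains $0$, and the last expectation is at most $2\sqrt{2\ln M}$. So we can choose $A$ such that the points $\theta(g)=Av_g$ are distinct and all vectors in $U\cap\ker A$ have norm at most $C\sqrt{\ln M/p}$.

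Triangulate $\Theta$ with vertex set exactly $\{\theta(g)\}$, and let $\pi(\theta)$ be the barycentric coordinates of $\theta$. This map is continuous and piecewise affine, hence Lipschitz. Since $\sum_g\pi_g(\theta)\theta(g)=\theta=\sum_g\nu_g\theta(g)$, the vector in the statement lies in $U\cap\ker A$. ∎

For $\tau\ge3$, define
$$Z=\ln\tau-1+\frac1\tau,\qquad\varphi(t)=\frac1Z\int_0^t\max\{\ln(\tau u),0\}\,du,\qquad\Phi(\pi)=\sum_g\varphi(\pi_g)\,g.$$
The function $\varphi$ is convex, vanishes on $[0,1/\tau]$, and has $\varphi(1)=1$. Hence $0\le\varphi(t)\le t$ on $[0,1]$. So $\Phi(\pi)$ takes values in $[-1,1]$, and $\Phi$ sends the point mass at $g$ to $g$.

**Lemma 6.** *For probability vectors $\pi,\nu,\pi^1,\pi^2,\dots$ and convex weights $\lambda$,*
$$\|\Phi(\pi)-\Phi(\nu)\|_\infty\le\frac{\sqrt{2\tau}}Z\|\pi-\nu\|_2,\qquad\Big\|\Phi\Big(\sum_j\lambda_j\pi^j\Big)-\sum_j\lambda_j\Phi(\pi^j)\Big\|_\infty\le\frac{H(\lambda)\ln2}Z.$$

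*Proof.* Since $\ln u\le\sqrt u$, we have $0\le\varphi'(t)\le\sqrt{\tau t}/Z$. Thus
$$\sum_g|\varphi(\pi_g)-\varphi(\nu_g)|\le\frac1Z\sum_g|\pi_g-\nu_g|\sqrt{\tau(\pi_g+\nu_g)},$$
and Cauchy–Schwarz gives the first bound.

For the second, both $\varphi$ and $t\ln t/Z-\varphi(t)$ have nondecreasing derivatives. In each coordinate, the gap in Jensen's inequality for $\varphi$ therefore lies between $0$ and the gap for $t\ln t/Z$. The latter gaps sum to
$$\frac{\ln2}Z\Big(H\Big(\sum_j\lambda_j\pi^j\Big)-\sum_j\lambda_jH(\pi^j)\Big).$$
The expression in parentheses is the mutual information between an index $j\sim\lambda$ and a draw from $\pi^j$. It is at most $H(\lambda)$. ∎

*Proof of Theorem 3.* Apply Lemma 5 to the standard basis of $\mathbb R^{\mathcal F}$. Set $f_\theta=\Phi(\pi(\theta))$ with $\tau=3+R/\ln(3+R)$. This architecture is Lipschitz and expresses $\mathcal F$. By Lemmas 5 and 6,
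$$\Big\|f_{\sum_j\lambda_j\theta_j}-\sum_j\lambda_jf_{\theta_j}\Big\|_\infty\le\frac{H(\lambda)\ln2+C\sqrt{2\tau/R}}Z.$$
As $R\to\infty$, we have $\tau/R\to0$ and $Z=(1+o(1))\ln R$. Proposition 1 with $\delta=1/R$ removes all symmetries and adds at most $2/R$ to the bound. ∎

*Proof of Proposition 2.* We replace the random projection by a standard sketch based on polynomial codes [5, 13]. Encode the MLPs by strings $\sigma\in\{0,1\}^b$ with $b=O(P)$, so that each string names a network $g_\sigma$. Choose a prime $q\in[b\tau^2,2b\tau^2]$, and put $h_\sigma(t)=\sum_{i=0}^{b-1}\sigma_it^i$ for $t\in\mathbb F_q$.

Let $\theta(\sigma)$ be the $q\times q$ array of vectors that has $(1,\sigma)$ at each position $(t,h_\sigma(t))$ and zero elsewhere. Let $\Theta$ be the convex hull of these arrays. There are $q^2(b+1)=O(P^3\tau^4)$ parameters.

For $\theta=\sum_\sigma\pi_\sigma\theta(\sigma)$, let $\hat\pi_\sigma$ be the mean over $t$ of the first coordinate of $\theta$ at $(t,h_\sigma(t))$. Two distinct polynomials agree at fewer than $b$ points, so
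$$\pi_\sigma\le\hat\pi_\sigma\le\min\{1,\pi_\sigma+\tau^{-2}\}.$$
Let $f_\theta$ be $\sum_\sigma\varphi(\hat\pi_\sigma)g_\sigma$, clipped to $[-1,1]$. Then $f_{\theta(\sigma)}=g_\sigma$.

A term is nonzero only if $\pi_\sigma>1/(2\tau)>\tau^{-2}$. For such a string, there is a position $(t,h_\sigma(t))$ where all other strings have total weight at most $\tau^{-2}$. Dividing the vector there by its first coordinate and rounding recovers $\sigma$. Hence the forward pass needs to test only $q^2$ candidates.

There are at most $2\tau$ nonzero terms, and $\varphi'\le(\ln\tau)/Z$ on $[0,1]$. So $\|f_\theta-\Phi(\pi)\|_\infty=O(1/\tau)$ for every representation $\pi$ of $\theta$. The second bound of Lemma 6 gives a barrier of at most $(\ln2)/Z+O(1/\tau)$. ∎

### A.5 Optimal Barriers (Theorems 4 and 5)

Write $r=p/P$.

*Proof of Theorem 4.* Theorem 3 applies with $R\ge r/3$. It gives the upper bounds for large $r$. For bounded $r$, we use $B_D\le2$.

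For the lower bounds, first let $r\le d^{1-4\beta}$ with $\beta\in(0,\frac14)$ fixed. The vector $\bar\theta$ of Theorem 2 is the same for the task and its flip, so $\mathbb E[L_D(\bar\theta)]=1$. By (1),
$$\mathbb E[B_D]\ge\frac{1-2\eta-512\,r\log_2(1/\eta)/(\beta k)-o(1)}{\lceil\log_2(k+1)\rceil}.$$
With $\eta=\frac18$ and $k=\lceil6144\,r/\beta\rceil$, the numerator is at least $\frac12-o(1)$. This gives a bound of order $1/\log r$. If $r\to\infty$, take instead $\eta=1/\ln r$ and $k=\lceil r\ln r\rceil$, which gives $(1-o(1))/\log_2r$. Both choices satisfy $k\le d^{1-3\beta}$ for large $d$. Taking $\beta=\frac18$ covers all $r\le\sqrt d$.

Now let $r>\sqrt d$. Apply Lemma 2 to the parity networks of Lemma 1, with $\rho=2^{-d}$ and $\gamma=1/m$. We have $N\gamma\le256\,dN/P=o(d)$ and $p\le2^{d/3}$, so the failure probability is at most $2^{-d/6+o(d)}$. The good event depends only on the inputs, so $L_D(\bar\theta)$ has conditional mean $1$ on it. Carathéodory's theorem and (1) give
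$$\mathbb E[B_D]\ge\frac{1-o(1)}{\lceil\log_2(p+1)\rceil}.$$
Since $P\le4d^{2a}$, we have $\log p\le(1+4a+o(1))\log r$. If $r$ grows faster than every power of $d$, then $\log p=(1+o(1))\log r$. ∎

*Proof of Theorem 5.* Norms of functions refer to the uniform distribution on $\mathcal X$.

For the upper bound, apply Lemma 5 with $v_g=g\in L^2$, and set $f_\theta=\sum_g\pi_g(\theta)g$. Then
$$\Big\|f_{\sum_j\lambda_j\theta_j}-\sum_j\lambda_jf_{\theta_j}\Big\|_2\le C\sqrt{3/r}.$$
By Cauchy–Schwarz, this bounds $B_D$ for every $D$ with uniform inputs. Proposition 1 with $\delta=r^{-1/2}$ makes the architecture symmetry-free.

For the lower bound, put $\beta=c/4$, $k=\lceil C_1r\log_2r\rceil$ and $\eta=1/(16\sqrt k)$. If $C_1=C_1(c)$ and then $d$ are large enough, the fraction (4) is at most $\frac14$, and $K^{1-\beta}/2>2k$.

Take $\bar\theta$ and $T$ from Lemma 3, and fix one array in $T$. Build a second array using Lemma 4. At each free entry, choose a value that appears in the current cell neither in the first array nor earlier in the second. Let $\bar g$ and $\bar g'$ be the means of the $k$ pointer networks in the two arrays.

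On a cell with $\ell$ free entries, $k(\bar g-\bar g')=\sum_ib_i(2z_i-1)$, where the $b_i$ are integers and at least $\ell$ of them are nonzero. Khintchine's inequality [18] states that $\mathbb E|\sum_ib_i\epsilon_i|\ge\|b\|_2/\sqrt2$ for independent uniform signs $\epsilon_i$. We have $\sqrt\ell\ge\ell/\sqrt k$, and the mean of $\ell$ over cells is at least $3k/4$. Hence
$$\|\bar g-\bar g'\|_1\ge\frac3{4\sqrt{2k}}\ge\frac1{2\sqrt k}.$$

Let $\varepsilon=\sup_DB_D$ and $h=\lceil\log_2(k+1)\rceil$. Apply (1) to the combination in Lemma 3 for the first array, and maximize over labelings $\mathcal X\to\{\pm1\}$. This gives $\|(1-\eta)\bar g+\eta f_{\theta'}-f_{\bar\theta}\|_1\le\varepsilon h$, and so $\|\bar g-f_{\bar\theta}\|_1\le\varepsilon h+2\eta$. The same holds for $\bar g'$. Therefore
$$\frac1{2\sqrt k}\le2\varepsilon h+4\eta,\qquad\text{so}\qquad\varepsilon\ge\frac1{8h\sqrt k}\ge\frac{c_1}{\sqrt r\,\log^{3/2}r}.\qquad∎$$

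## Appendix B: Limitations

Our lower bounds concern the landscape. They do not show that gradient descent finds the networks involved. The networks in Theorems 1 and 2 fit the training set by memorizing it, and need not generalize.

The barrier $B_D$ is a supremum over all pairs of parameter vectors. Corollary 1 gives pairs with small training loss, but the pairs behind Theorems 4 and 5 need not be nearly optimal. In Theorem 5, the hard task may also depend on the architecture.

The upper bounds use finite classes of networks and bounded parameter spaces. They show that the lower bounds are sharp in the stated ranges, but they do not provide a training method.
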